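# A Short Proof of the Estimation Guarantee for High-Dimensional Differentially Private Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Wang, Wang and Yan (2025) proposed a distributed, differentially private estimator for sparse quantile regression, with an error bound made of a statistical term, a privacy term and an initialization term. We give a short, self-contained proof of this bound. Each update is treated as a population contraction perturbed in the sup norm, so the proof needs neither the spectrum of the empirical Hessian nor any convergence theory for the least-squares subproblems. It uses fewer assumptions, removes the sparsity factors from the initialization term, and gives pure differential privacy. Two points in the printed algorithm need repair, as we show by examples. The multi-step rate needs an updated bandwidth or a smoother error density. For very small privacy budgets, a stopping rule is needed, which with high probability is never triggered.

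**Keywords:** Differential privacy, quantile regression, Newton-type transformation, noisy hard thresholding, population contraction.

## 1 Introduction

Sensitive records are often held at several sites, and their responses are often heavy-tailed or heteroscedastic. Quantile regression (Koenker and Bassett, 1978) accommodates such responses. Differential privacy (DP; Dwork et al., 2006) limits what a released estimate reveals about any one record. Shen, Wang, Wang and Yan (2025), henceforth SWWY, combine the two for an $s^*$-sparse model with $p$ covariates and $N$ observations. Their outer loop replaces the check loss by a kernel-weighted squared loss, and their inner loop minimizes this loss by noisy iterative hard thresholding.

Their main result consists of their Theorems 1 and 2, on which their inference theory rests. It states that the procedure is $(\epsilon,\delta)$-DP and reduces an initial error $a_N$ to the order

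$$
r_N+\sqrt{s^*}\,a_N^2\ \text{ after one round},\qquad r_N+(\sqrt{s^*})^{T^2-T+1}a_N^{2T}\ \text{ after $T$ rounds},\tag{1}
$$

where

$$
r_N=\sqrt{\frac{s^*\log p}{N}}+\frac{s^*\log p\,\sqrt{\log(1/\delta)\log^3N}}{N\epsilon}.
$$

The two loops suggest a layered analysis. One bounds the restricted eigenvalues of a data-dependent kernel Hessian, shows that the inner loop approaches a sparse empirical minimizer, and then bounds the error of that minimizer. This paper asks three questions:

- *Can the least-squares subproblems be left out of the analysis altogether?*
- *How little probability and privacy theory does the result require?*
- *For which tuning parameters and bandwidths does it hold?*

### 1.1 Literature Review

**Private sparse estimation.** Noisy hard thresholding is the peeling mechanism of Dwork, Su and Zhang (2021). Cai, Wang and Zhang (2021) applied it to least squares, building on Jain, Tewari and Kar (2014). Zhang, Nakada and Zhang (2024) treated distributed data, and Chang et al. (2026) treated the Huber loss.

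**Newton-type quantile regression.** The transformation used by SWWY comes from Chen et al. (2020) and Wang and Shen (2024). Bandwidths that shrink between rounds appear in Chen, Liu and Zhang (2019) and Chen et al. (2020). Controlling local increments of the quantile score by a grid and Bernstein's inequality goes back to Bahadur (1966).

**Population analyses of thresholded iterations.** Comparing a sample update with a contractive population update is the method of Balakrishnan, Wainwright and Yu (2017). Sparse versions appear in Wang et al. (2015), Liu, Li and Caramanis (2019) and Zhou et al. (2026). The closest precedent for our argument is the analysis of a private EM algorithm by Zhang and Zhang (2021). Li et al. (2016, Lemma 3.3) and Shen and Li (2018) showed that hard thresholding is nearly non-expansive when it keeps many more than $s^*$ coordinates. Our Lemma 2 is a noisy form of that fact.

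These ideas are not ours. What we add is a way of combining them that covers both loops with one recursion and no sample splitting. The version of SWWY available to us does not include the proofs of their theorems, so our point of comparison is the layered route described above.

### 1.2 Our Contributions

1. **A short proof.** Accuracy follows from a pigeonhole argument, a Taylor expansion and one scalar concentration bound. The only outside results used are the inequalities of Hoeffding and Bernstein and the basic composition and post-processing rules of DP.

2. **Stronger conclusions from fewer assumptions.** We obtain (1) without the powers of $s^*$ multiplying $a_N$, and with $(\epsilon,0)$-DP. Sub-Gaussianity, the restriction on the exponent in $p=O(N^c)$, and the sample-size condition of SWWY are not needed.

3. **Two repairs.** The printed algorithm keeps one bandwidth in all rounds. It then attains the exponent $2T$ for smooth densities, but in general only $T+1$. We recover $2T$ under the original assumptions by imposing the bandwidth condition of the one-step theorem in every round. We also add a stopping rule, without which privacy at the stated accuracy fails for very small $\epsilon$.

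### 1.3 Paper Organization and Notation

Section 2 gives the background and Section 3 states the results. Section 4 proves them. Section 5 contains the two examples, which the proof does not use, and Section 6 concludes.

**Notation.** Coordinates are indexed by $0,\dots,p$, and $\mathbf e_0$ is the intercept direction. The vector $z_J$ agrees with $z$ on $J$ and vanishes elsewhere. The map $\Pi_{C_1}$ truncates each coordinate to $[-C_1,C_1]$. We write $P_N$ for the sample mean and $P$ for the expectation. The constant $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the fixed constants introduced in Section 3. In particular they do not depend on $N,p,s^*,T,\epsilon,\delta$ or the number of machines. Throughout, $N$ is sufficiently large.

## 2 Preliminaries

### 2.1 Differential Privacy

Two datasets are neighbors if they differ in one record. Records range over $\{(X,Y):\|X\|_\infty\le C_x\}$.

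**Definition 1.** A randomized map $\mathcal U$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal U(\mathcal Z)\in E)\le e^\epsilon\,\mathbb P(\mathcal U(\mathcal Z')\in E)+\delta$ for all neighbors $\mathcal Z,\mathcal Z'$ and all measurable $E$.

Post-processing preserves DP, and an adaptive composition of $(\epsilon_i,0)$-DP maps is $(\sum_i\epsilon_i,0)$-DP (Dwork and Roth, 2014, Sections 2.3 and 3.5).

> **Algorithm 1: $\mathsf{NoisyHT}_{s,\sigma}(\zeta)$.** All noise variables are independent Laplace variables of scale $\sigma$.
>
> 1. Start with $J=\varnothing$. Repeat $s$ times: draw fresh noise $(\xi_j)$ and add to $J$ the index $j\notin J$ that maximizes $|\zeta_j|+\xi_j$.
> 2. Draw fresh noise $\xi$ and return $(\zeta+\xi)_J$.

The next lemma is the standard report-noisy-max argument (Dwork and Roth, 2014, Section 3.3).

**Lemma 1.** *If $\|\zeta(\mathcal Z)-\zeta(\mathcal Z')\|_\infty\le\lambda$ for all neighbors, then Algorithm 1 is $(3s\lambda/\sigma,0)$-DP.*

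**Proof.** Shifting a Laplace density by $x$ changes it by a factor of at most $e^{|x|/\sigma}$. Given the other noise variables, index $j$ wins a selection when $\xi_j$ exceeds a threshold, and this threshold moves by at most $2\lambda$ between neighbors. So each of the $s$ selections costs $2\lambda/\sigma$, and each of the $s$ released values costs $\lambda/\sigma$. ∎

### 2.2 Quantile Regression Model

We observe $N=mn$ independent copies of $(X,Y)\in\mathbb R^{p+1}\times\mathbb R$, with $n$ copies on each of $m$ machines, where

$$
Y=X^\top\beta^*+\varepsilon,\qquad \mathbb P(\varepsilon\le0\mid X)=\tau .
$$

Let $F$ and $f$ be the conditional distribution function and density of $\varepsilon$ given $X$. Their dependence on $X$ is suppressed.

### 2.3 Newton-type Transformation

Let $H$ be a kernel and $H_h=H(\cdot/h)/h$. Given a current estimate $b$ with residuals $\hat e_i=Y_i-X_i^\top b$, SWWY form

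$$
\widetilde X_i=H_h(\hat e_i)^{1/2}X_i,\qquad \widetilde Y_i=\widetilde X_i^\top b-H_h(\hat e_i)^{-1/2}\{\mathbb I(\hat e_i\le0)-\tau\}.
$$

Their algorithm uses the loss $(2N)^{-1}\sum_i(\widetilde Y_i-\widetilde X_i^\top\beta)^2$ only through its gradient

$$
g_h(\beta;b)=\frac1N\sum_{i=1}^NX_i\Big\{\mathbb I(\hat e_i\le0)-\tau+H_h(\hat e_i)\,X_i^\top(\beta-b)\Big\}.\tag{2}
$$

The trusted central machine obtains (2) exactly by averaging the local gradients. Hence $m$ plays no role in the analysis.

## 3 Differentially Private Estimation

> **Algorithm 2: Distributed private quantile regression.** The input is an $s$-sparse vector $\widehat\beta_0$. For $t=1,\dots,T$:
>
> 1. Set $\beta_t^1=\widehat\beta_{t-1}$.
> 2. For $k=1,\dots,K$:
>    - *(Safeguard.)* If $\|\beta_t^k-\widehat\beta_{t-1}\|_2>2Ah_t$, stop and return $\widehat\beta_{t-1}$.
>    - Broadcast $\beta_t^{k+1}=\Pi_{C_1}\mathsf{NoisyHT}_{s,\sigma}\big(\beta_t^k-\eta\,g_{h_t}(\beta_t^k;\widehat\beta_{t-1})\big)$.
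> 3. Set $\widehat\beta_t=\beta_t^K$.
>
> Return $\widehat\beta_T$.

With $h_t\equiv h$ and no safeguard, this is Algorithm 2 of SWWY. Their Laplace scale is $\sigma=2\eta B_0KT\sqrt{3s\log(mKT/\delta)}/(n\epsilon)$, where the input $B_0$ is left unspecified. Choosing $\sigma$ is therefore the same as choosing $B_0$.

The following conditions are implied by Assumptions 1–4 of SWWY.

**Assumption 1.** $\|\beta^*\|_2\le c_0$ and $\|\beta^*\|_0\le s^*$, where $1\le s^*=o(\sqrt{\log p})$ and $p=O(N^c)$ for some $c>0$.

**Assumption 2.** $\|X\|_\infty\le C_x$, the eigenvalues of $\Sigma=\mathbb EXX^\top$ lie in $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$, and $\mathbb E(X^\top\nu)^4\le C$ for all unit vectors $\nu$.

**Assumption 3.** $H$ is a symmetric Lipschitz probability density, bounded by $\kappa_u$, with finite second moment. We put $\kappa_1=\int|y|H(y)\,dy$.

**Assumption 4.** Almost surely, $0<f_1\le f(0)\le f_2$ and $f$ is $l_0$-Lipschitz.

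We now specify the tuning. Let $\epsilon>0$, $0<\delta\le1/2$ and $1\le T\le\log N$. Fix constants $A\ge1$, $\gamma>0$, $C_1\ge c_0$ and $0<\eta<1/(f_2\lambda_{\max})$. Put

$$
\mu=f_1\lambda_{\min},\qquad q=1-\eta^2\mu^2,\qquad\theta=3q^{K-1},\qquad \lambda=\frac{2\eta C_x}{N}\big(1+2A\kappa_uC_x\sqrt{2s}\big),
$$

and choose $s$, $K$ and $\sigma$ so that

$$
\{1+(\eta\mu)^{-2}\}s^*\le s\lesssim s^*,\qquad \theta^T\le\frac1N,\qquad KT\lesssim\log N,\tag{3}
$$

$$
\frac{3sKT\lambda}{\epsilon}\le\sigma\le\frac{r_N}{\sqrt s\,\log(p\log N)}.\tag{4}
$$

Such choices exist. The smallest $K$ with $\theta^T\le1/N$ satisfies $KT\lesssim\log N$. The left side of (4) is then $O\{s^{3/2}\log N/(N\epsilon)\}$, so its ratio to the right side is at most a constant times

$$
\frac{s\log(p\log N)}{\log p\,\sqrt{\log N}}=\frac{s}{\sqrt{\log N}}+\frac{s}{\log p}\cdot\frac{\log\log N}{\sqrt{\log N}}\longrightarrow0 .
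$$

Let $a_N\to0$ be deterministic, and let $M\ge1$ be the constant fixed in Section 4.3. If $a_N<Mr_N$, an initial error of $a_N$ already meets the target. In that case we take $K=1$ instead, so that $\widehat\beta_T=\widehat\beta_0$.

**Theorem 1.** *Suppose Assumptions 1–4 hold. Use the tuning above with $T=1$ and $a_N/A\le h_1\le Aa_N$. Outside an event of probability at most $p^{-\gamma}$, the bound $\|\widehat\beta_0-\beta^*\|_2\le a_N$ implies*

$$
\|\widehat\beta_1-\beta^*\|_2\lesssim r_N+a_N^2 .
$$

*Moreover, for every $T$, all bandwidths and every fixed input $\widehat\beta_0$, the broadcasts and output of Algorithm 2 are jointly $(\epsilon,0)$-DP, and hence $(\epsilon,\delta)$-DP.*

Theorem 1 matches the bandwidth to the current error bound. To do so in every round, define

$$
R_0=a_N,\qquad R_t=\max\{Mr_N,\ \theta R_{t-1},\ MR_{t-1}^2\}.\tag{5}
$$

**Theorem 2.** *Suppose Assumptions 1–4 hold, and use the tuning above with deterministic bandwidths. Outside an event of probability at most $p^{-\gamma}$, the bound $\|\widehat\beta_0-\beta^*\|_2\le a_N$ implies the following.*

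*(i) If $R_{t-1}/A\le h_t\le AR_{t-1}$ for all $t$, then*

$$
\|\widehat\beta_T-\beta^*\|_2\lesssim r_N+a_N^{2T}.
$$

*(ii) If $h_t\equiv h\in[a_N/A,Aa_N]$, then $\|\widehat\beta_T-\beta^*\|_2\lesssim r_N+(Ca_N)^{T+1}$. This improves to $r_N+(Ca_N)^{2T}$ if $f'$ is Lipschitz uniformly in $X$.*

Theorem 1 and Theorem 2(i) imply the two bounds in (1). All the error bounds hold with or without the safeguard, and they allow $\widehat\beta_0$ to depend on the data in any way. The range $T\le\log N$ contains the $o(\log N)$ rounds after which $a_N^{2T}\le r_N$.

**Remark 1 (Initialization).** A dense initial vector should first be reduced to its $s$ largest entries. By Lemma 2 with $w=0$, this at most doubles its error. If the initial error is only known to be $O_{\mathbb P}(a_N)$, replace $a_N$ by a large multiple and add the probability that the initial bound fails. If $\widehat\beta_0$ is computed from the protected records, its own privacy cost is added by composition.

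**Remark 2 (Confidence level).** When $p$ grows as a power of $N$, which is how we read the first assumption of SWWY, $1-p^{-\gamma}$ is their confidence level $1-N^{-C}$. The proof uses $p$ only as an upper bound on the dimension. For slower growth it therefore also gives confidence $1-N^{-\gamma}$, with $\log N$ in place of $\log p$ in $r_N$.

**Remark 3 (When the safeguard can be omitted).** If $\|\widehat\beta_0\|_\infty\le C_1$, then $\|\beta_t^k-\widehat\beta_{t-1}\|_1\le2sC_1$ always holds. The privacy proof then works without the safeguard, with $\lambda\asymp s/(N\min_th_t)$. The interval (4) remains nonempty if $\epsilon\sqrt N\min_th_t\ge\log^3N$. In this regime, Theorem 1 holds for the unmodified algorithm of SWWY.

## 4 Proofs of the Main Results

Let $\mathcal B(R)$ be the set of $s$-sparse vectors within $\ell_2$-distance $R$ of $\beta^*$. For non-random $b$ and $\beta$, put $\bar g_h(\beta;b)=\mathbb E\,g_h(\beta;b)$. For $b,\beta\in\mathcal B(R)$ we write

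$$
u=b-\beta^*,\qquad v=\beta-b .
$$

Both vectors are $2s$-sparse and have norm at most $2R$. Finally, let

$$
f_h(x)=\int H(y)f(x+hy)\,dy,\qquad\omega(h)=\operatorname*{ess\,sup}_X|f_h(0)-f(0)|\le l_0\kappa_1h .
$$

### 4.1 Three Lemmas

The first lemma treats sampling error and privacy noise as a single sup-norm perturbation.

**Lemma 2 (Thresholding).** *Suppose $\|\zeta-z\|_\infty\le w$ and all noise variables in Algorithm 1 are at most $w$ in absolute value. Then*

$$
\|\mathsf{NoisyHT}_{s,\sigma}(\zeta)-\beta^*\|_2\le\Big(1+\sqrt{\tfrac{s^*}{s-s^*}}\Big)\|z-\beta^*\|_2+6\sqrt s\,w .
$$

**Proof.** Let $S$ be the support of $\beta^*$. Since $|J\setminus S|\ge s-s^*$, some $j\in J\setminus S$ has $|z_j|\le\|z-\beta^*\|_2/\sqrt{s-s^*}$. Every $i\notin J$ lost to $j$ when $j$ was selected, so $|z_i|\le|z_j|+4w$. From $z_J-\beta^*=(z-\beta^*)_{J\cup S}-z_{S\setminus J}$ we get

$$
\|z_J-\beta^*\|_2\le\|z-\beta^*\|_2+\sqrt{s^*}\,(|z_j|+4w).
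$$

The output is within $2\sqrt s\,w$ of $z_J$. ∎

**Lemma 3 (Population step).** *For $b,\beta\in\mathcal B(R)$,*

$$
\|\beta-\eta\bar g_h(\beta;b)-\beta^*\|_2\le(1-\eta\mu)\|\beta-\beta^*\|_2+C\{R+\omega(h)\}R .
$$

**Proof.** Conditioning on $X$ in (2) gives

$$
\bar g_h(\beta;b)=\mathbb E\big[X\{F(X^\top u)-F(0)+f_h(X^\top u)\,X^\top v\}\big].\tag{6}
$$

Since $f$ and $f_h$ are $l_0$-Lipschitz, the expression in braces equals $f(0)X^\top(u+v)+W$, where

$$
|W|\le l_0(X^\top u)^2+\{l_0|X^\top u|+\omega(h)\}\,|X^\top v| .
$$

By Cauchy–Schwarz and the fourth-moment bound, $\|\mathbb E[XW]\|_2\le(\lambda_{\max}\mathbb EW^2)^{1/2}\lesssim\{R+\omega(h)\}R$. Now $u+v=\beta-\beta^*$, and the eigenvalues of $\mathbf I-\eta\,\mathbb E[f(0)XX^\top]$ lie in $[0,1-\eta\mu]$. ∎

We use Bernstein's inequality in the following form (Boucheron, Lugosi and Massart, 2013, Theorem 2.10). If $|\phi|\le B$ and $P\phi^2\le V$, then with probability at least $1-2e^{-x}$,

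$$
|(P_N-P)\phi|\le\sqrt{2Vx/N}+Bx/N .
$$

**Lemma 4 (Sampling error).** *Fix at most $N$ pairs $(R,h)$ with $N^{-1/2}\le R\le\min(1/2,Ah)$. With probability at least $1-2p^{-\gamma-1}$, for all these pairs and all $b,\beta\in\mathcal B(R)$,*

$$
\|g_h(\beta;b)-\bar g_h(\beta;b)\|_\infty\lesssim\sqrt{\frac{\log p}{N}}+\sqrt{\frac RN}\,\log N .
$$

**Proof.** The summand in (2) is $X\{\mathbb I(\varepsilon\le0)-\tau\}+X\psi_{u,v}$, where

$$
\psi_{u,v}=\mathbb I(\varepsilon\le X^\top u)-\mathbb I(\varepsilon\le0)+H_h(\varepsilon-X^\top u)\,X^\top v .
$$

The first part is bounded and does not involve $u$ or $v$. By Hoeffding's inequality and a union bound over coordinates, it contributes $C\sqrt{\log p/N}$ with probability at least $1-p^{-\gamma-1}$.

For the second part, note that $f\le\sqrt{l_0}$, because a triangle of area $f(x)^2/l_0$ fits under the graph of $f$. Together with $|X^\top v|\le2C_x\sqrt{2s}\,R$ and $R\le Ah$, this gives

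$$
|\psi_{u,v}|\lesssim\sqrt s,\qquad P|\psi_{u,v}|\le\sqrt{l_0}\;\mathbb E\big(|X^\top u|+|X^\top v|\big)\lesssim R .
$$

The indicator $\chi_u=\mathbb I(|\varepsilon-X^\top u|\le1/N)$ satisfies the same two bounds, since $P\chi_u\lesssim1/N$.

Let $\mathcal G$ be the set of $2s$-sparse vectors of norm at most $2R$ with coordinates in $N^{-2}\mathbb Z$. Then $|\mathcal G|\le\{(p+1)(2N^2+1)\}^{2s}$. Apply Bernstein's inequality with $B\asymp\sqrt s$, $V\asymp\sqrt sR$ and $x=Cs\log N$ to every function $\phi$ that is either $\chi_u$ or a coordinate of $X\psi_{u,v}$, with $u,v\in\mathcal G$. By a union bound, with probability at least $1-p^{-\gamma-1}$, for all pairs $(R,h)$ and all such $\phi$,

$$
|(P_N-P)\phi|\lesssim\sqrt{\frac{Rs^{3/2}\log N}{N}}+\frac{s^{3/2}\log N}{N}\lesssim\sqrt{\frac RN}\,\log N .\tag{7}
$$

The last step uses $s^{3/2}\le\log N$ and $R\ge N^{-1/2}$.

For general $u,v$, round each coordinate toward zero to obtain $u',v'\in\mathcal G$. This moves $X^\top u$ and $X^\top v$ by at most $2sC_xN^{-2}\le1/N$. Since $H$ is bounded and Lipschitz,

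$$
|\psi_{u,v}-\psi_{u',v'}|\le\chi_{u'}+\frac{Cs}{N^2}\Big(\frac{\sqrt sR}{h^2}+\frac1h\Big)\le\chi_{u'}+\frac CN .
$$

Rounding therefore changes each coordinate of $(P_N-P)X\psi_{u,v}$ by at most $C_x|(P_N-P)\chi_{u'}|+C/N$, which is again of the order (7). ∎

### 4.2 One Outer Round

The algorithm draws at most $KT(s+1)(p+1)\le(p\log N)^2$ Laplace variables. Each exceeds $x\sigma$ in absolute value with probability $e^{-x}$. By the upper bound in (4), all of them are at most $(\gamma+3)r_N/\sqrt s$ in absolute value, with probability at least $1-p^{-\gamma-1}$.

Let $\mathcal E$ be the intersection of this event with the event of Lemma 4. Then $\mathbb P(\mathcal E^c)\le3p^{-\gamma-1}\le p^{-\gamma}$.

**Proposition 1.** *There is a constant $M_0\ge1$ with the following property. Let $(R,h_t)$ be one of the pairs in Lemma 4, with $M_0r_N\le R\le a_N$ and $h_t\le Aa_N$. On $\mathcal E$, if $\widehat\beta_{t-1}\in\mathcal B(R)$, then round $t$ stays in $\mathcal B(R)$, does not trigger the safeguard, and ends with*

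$$
\|\widehat\beta_t-\beta^*\|_2\le\max\big\{\theta R,\ M_0r_N,\ M_0(R+\omega(h_t))R\big\}.
$$

**Proof.** Put $\Delta_k=\|\beta_t^k-\beta^*\|_2$ and suppose $\Delta_k\le R$, which holds for $k=1$. Then $\|\beta_t^k-\widehat\beta_{t-1}\|_2\le2R\le2Ah_t$, so the safeguard is not triggered.

Apply Lemma 2 with the sample step as $\zeta$ and the population step $z=\beta_t^k-\eta\bar g_{h_t}(\beta_t^k;\widehat\beta_{t-1})$. Put $d=s\log^2N/N$. On $\mathcal E$ we may take

$$
\sqrt s\,w\lesssim r_N+\sqrt{Rd}\le r_N+R^2+d^{2/3}\lesssim r_N+R^2 .
$$

The middle inequality follows by comparing $d$ with $R^3$, and the last from $d^{2/3}\le N^{-1/2}$.

By (3), the factor in Lemma 2 is at most $1+\eta\mu$. The map $\Pi_{C_1}$ does not increase the distance to $\beta^*$. Since $(1+\eta\mu)(1-\eta\mu)=q$, Lemma 3 gives

$$
\Delta_{k+1}\le q\Delta_k+C_*\big\{r_N+(R+\omega(h_t))R\big\}\tag{8}
$$

for a constant $C_*\ge1$. Set $M_0=3C_*/(1-q)$. Because $M_0r_N\le R$ and $R+\omega(h_t)\lesssim a_N\to0$, the last term of (8) is at most $(1-q)R$. Thus $\Delta_{k+1}\le R$, and by induction (8) holds for every $k$. Summing the geometric series,

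$$
\Delta_K\le\tfrac13\big\{\theta R+M_0r_N+M_0(R+\omega(h_t))R\big\}.\qquad∎
$$

### 4.3 Proof of Theorems 1 and 2

**Privacy.** Condition on the earlier broadcasts. They determine $\beta_t^k$, $\widehat\beta_{t-1}$ and the decision of the safeguard. If the algorithm continues, then $\|\beta_t^k-\widehat\beta_{t-1}\|_1\le2Ah_t\sqrt{2s}$. For every possible record, the summand in (2) therefore has sup norm at most $C_x(1+2A\kappa_uC_x\sqrt{2s})$.

The input of $\mathsf{NoisyHT}$ thus has sensitivity at most $\lambda$. By Lemma 1 and the lower bound in (4), the $KT$ broadcasts cost at most $3sKT\lambda/\sigma\le\epsilon$ in total.

**Accuracy.** Set $M=M_0(1+l_0\kappa_1A)$ and write $a=a_N$. If $a<Mr_N$, then $\widehat\beta_T=\widehat\beta_0$ and all the bounds hold. Assume from now on that $a\ge Mr_N$.

For Theorem 1, apply Proposition 1 with $R=a$. Here $\theta\le1/N$ and $\omega(h_1)\lesssim a$, so the error is $O(r_N+a^2)$.

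For Theorem 2, let $R_0=a$ and $R_t=\max\{Mr_N,\rho_tR_{t-1}\}$, where

$$
\rho_t=\max\{\theta,\,MR_{t-1}\}\ \text{ in case (i)},\qquad \rho_t=\max\{\theta,\,M(R_{t-1}+\omega(h))\}\ \text{ in case (ii)}.
$$

In case (i) this is the sequence (5). In both cases, induction shows that $\rho_t\le1$ and that $R_t$ is nonincreasing. Define $\mathcal E$ with the pairs $(R_{t-1},h_t)$. Proposition 1 then gives $\widehat\beta_t\in\mathcal B(R_t)$ for all $t\le T$.

If $R_T=Mr_N$, we are done. Otherwise $R_t=\rho_tR_{t-1}$ for every $t\le T$, so $R_T=a\rho_1\cdots\rho_T$. We bound this product using $\theta^T\le1/N\le r_N$.

*Case (i).* We have $\rho_{t+1}\le\max\{\theta,\rho_t^2\}$, and hence $\rho_t\le\max\{\theta,(Ma)^{2^{t-1}}\}$. With $\alpha=\max\{\theta,a^2\}$, this gives $a\rho_1\le M\alpha$, $\rho_2\le M^2\alpha$, and $\rho_t\le\alpha$ for $t\ge3$. Therefore $R_T\le M^3\alpha^T\le M^3(r_N+a^{2T})$.

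*Case (ii).* We have $\rho_t\le\max\{\theta,Ca\}$, so $R_T\le r_N+(Ca)^{T+1}$. If $f'$ is Lipschitz, the symmetry of $H$ gives $\omega(h)\lesssim a^2$. Since $R_1\le\max\{\theta a,Ca^2\}$, we then have $\rho_t\le\max\{\theta,Ca^2\}$ for $t\ge2$. Therefore $R_T\le r_N+(Ca)^{2T}$. ∎

## 5 Two Examples

In both examples, $\tau=1/2$, $s^*=1$, $p=\lfloor N^{1/3}\rfloor$ and $\delta=1/N$. The vector $X$ consists of an intercept and $p$ independent random signs. The error $\varepsilon$ is independent of $X$ and has density $e^{-|x|}/2$.

This model satisfies the assumptions of SWWY when their bound on $\Sigma^{-1}$ is read as a bound on row sums. Read as a bound on the sum of all absolute entries, it would force $p$ to be bounded.

### 5.1 A Single Bandwidth Does Not Give the Exponent $2T$

Take $T=2$, $\epsilon=1$, $C_1=2$ and $h_1=h_2=a=N^{-1/10}$. Let $\beta^*=\mathbf e_0$ and $\widehat\beta_0=(1+a)\mathbf e_0$. Use any tuning satisfying (3) and (4), so that the inner loop converges. Here $r_N=o(a^4)$, so (1) predicts an error of $O(a^4)$. We show that on $\mathcal E$ the error has order $a^3$.

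On $\mathcal E$, the noise variables and the sampling error in Lemma 4 are $O(r_N)$. All iterates lie in $\mathcal B(a)$, so the intercept is always selected and nothing is truncated. Suppose a round starts at $b=(1+x)\mathbf e_0+O(r_N)$ with $|x|\le a$, where remainders are in the sup norm. Since $s$ is bounded and $\Sigma=\mathbf I$, formula (6) gives

$$
g_a(\beta;b)=f_a(x)(\beta-b^+)+O(r_N),\qquad b^+=\{1+\Phi(x)\}\mathbf e_0,\qquad\Phi(x)=x-\frac{F(x)-1/2}{f_a(x)} .
$$

We have $0\le1-\eta f_a(x)\le q$, and setting non-intercept coordinates to zero does not increase the distance to $b^+$. The round therefore ends at $b^++O(r_N+\theta)=b^++O(r_N)$.

Let $U$ have density $H$. Expanding the exponential gives $2F(x)-1=x\{1-|x|/2+O(a^2)\}$ and $2f_a(x)=1-\mathbb E|x+aU|+O(a^2)$. Hence

$$
\Phi(x)=-x\big\{\mathbb E|x+aU|-|x|/2+O(a^2)\big\}.
$$

By symmetry, $\mathbb E|x+aU|=\mathbb E\max(|x|,a|U|)\ge(|x|+\kappa_1a)/2$. Thus $|\Phi(x)|\asymp a|x|$, and two rounds give $\|\widehat\beta_2-\beta^*\|_2\asymp a^3$.

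### 5.2 Without the Safeguard, the Broadcasts Need Not Be Private

Take $T=1$, $\epsilon=N^{-1/2}$, $h=a_N=N^{-1/4}$, $\beta^*=a_N\mathbf e_0$ and $\widehat\beta_0=0$. Fix $s$, $\eta>0$ and $C_1>\eta$. Suppose that for some choice of $K$ and $\sigma$, the algorithm without the safeguard attains (1) with probability tending to one. Its error is then $O(N^{-1/2}\log^3N)$, which forces $K\ge2$. It also forces $\sigma=O(N^{-1/2}\log^3N)$, because each selected coordinate receives fresh noise whose density is at most $1/(2\sigma)$.

Let $\mathcal Z$ consist of $N$ copies of $(\mathbf e_0,y)$, where $y>0$ and $H_h(y)\le1/N$. Form $\mathcal Z'$ by changing $j=\lceil\sqrt N\rceil$ responses to $y_0h$, where $y_0>0$ is fixed and $H(y_0)>0$. The average kernel weight $\bar H=P_NH_h(Y)$ is at most $1/N$ on $\mathcal Z$ and has order $N^{-1/4}$ on $\mathcal Z'$.

On either dataset, (2) equals $(-1/2+\bar H\,\mathbf e_0^\top\beta)\mathbf e_0$. With probability tending to one, the second broadcast therefore has intercept

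$$
\eta-\eta^2\bar H/2+O(\sigma\log N).
$$

Since $\sigma\log N=o(N^{-1/4})$, some event $E$ determined by the broadcasts has $\mathbb P_{\mathcal Z}(E)\to0$ and $\mathbb P_{\mathcal Z'}(E)\to1$. If the broadcasts were $(\epsilon,\delta)$-DP, applying Definition 1 $j$ times would give $\mathbb P_{\mathcal Z'}(E)\le e^{j\epsilon}\{\mathbb P_{\mathcal Z}(E)+j\delta\}\to0$. This is a contradiction.

## 6 Conclusion and Future Work

The estimation guarantee of SWWY reduces to the recursion (8). The population step contracts by $1-\eta\mu$, thresholding expands by at most $1+\eta\mu$, and all randomness enters through one sup-norm bound. Their sparsity assumption leaves enough room in the rate for basic composition to give pure privacy.

We have not examined their theorems on debiasing and the bootstrap. It would be useful to know whether the same approach shortens those arguments, and whether the bandwidths can be chosen privately without knowledge of $a_N$.
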